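\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathcal E}
\newcommand{\Prob}{\mathcal P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\val}{\mathtt{val}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Cost}{\mathit{Cost}}
\newcommand{\App}{\mathit{App}}
\newcommand{\Safe}{\mathit{Safe}}
\newcommand{\MP}{\mathit{MP}}
\newcommand{\TP}{\mathit{TP}}
\newcommand{\PP}{\mathit{PP}}
\newcommand{\mm}{\mathsf m}
\newcommand{\one}{\mathbf 1}

\title{Strategy Complexity of Mean Payoff and Total Payoff Objectives in Finite Concurrent Stochastic Games}
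\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider two-player zero-sum concurrent stochastic games with finitely many states and actions. Blackwell and Ferguson solved the Big Match with a strategy that looks only at the total reward collected so far. We show that this statistic, together with the number of steps, is enough in every finite game. For the expected $\liminf$ or $\limsup$ mean payoff, and for the probability that it is non-negative, both players have $\eps$-optimal randomized strategies that depend only on the current state, a step counter and a reward counter. Neither counter can be dropped. For the expectation we give the strategy in closed form.

If a strategy must be $\eps$-optimal on all sufficiently long finite horizons, as in the theorem of Mertens and Neyman, then the two counters do not suffice, but one additional bit does. For the $\liminf$ total payoff threshold with integer rewards, the reward counter alone suffices. With vector rewards, the two counters suffice to maximize, up to $\eps$, the probability of approaching a closed convex set, or the expected $\liminf$ of any continuous function of the mean payoff.
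\end{abstract}

\section{Introduction}

\noindent\textbf{Background.}
Stochastic games, introduced by Shapley \cite{Shapley}, extend Markov decision processes (MDPs) by an adversary. In each step the players Max and Min choose actions simultaneously. The current state and the two actions determine the distribution of the next state, and the transition taken yields a reward to Max. The \emph{strategy complexity} of an objective describes what a player has to remember in order to play $\eps$-optimally.

For long-run average rewards, memory matters even in finite games. In Gillette's Big Match \cite{Gillette}, knowing the current state and the time is of no use to Max. Blackwell and Ferguson \cite{BF} showed that he can play this game $\eps$-optimally if he knows his total reward. Kohlberg \cite{Kohlberg} then solved absorbing games, and Mertens and Neyman \cite{MN} solved all finite games. Their general solution no longer has the form found by Blackwell and Ferguson. It maintains a purpose-built statistic, whose update involves the discounted values of the visited states and a truncation, and which depends on the order of past events.

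\smallskip\noindent\textbf{Counters and payoff objectives.}
Mayr and Munday \cite{MM} classified the objectives of countable MDPs by two kinds of memory that the player does not control. A \emph{step counter} (SC) holds the number $n$ of steps so far, and a \emph{reward counter} (RC) holds the sum $R_n=r_0+\dots+r_{n-1}$ of the rewards so far. They considered the probability that the $\liminf$ of one of three sequences is non-negative:
\begin{enumerate}
\item the point payoffs $r_n$,
\item the total payoffs $R_n$,
\item the mean payoffs $\bar r_n=R_n/n$.
\end{enumerate}
In finitely branching MDPs the first objective needs no memory, the second needs RC and the third needs SC+RC. We ask whether these counters are still enough against an adversary.

\smallskip\noindent\textbf{Our contribution.}
We answer this question for $\eps$-optimal strategies in games with finitely many states and actions, assuming integer rewards in the case of total payoff. Table~\ref{tab} summarizes the results.

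\begin{table}[ht]
\centering\small
\begin{tabular}{|l||c|c|}\hline
Objective & Sufficient & Not sufficient\\\hline\hline
Point payoff, $\liminf\ge0$ & no memory \cite{CAH} & \\\hline
Total payoff, $\liminf\ge0$, integer rewards & RC \ref{thm:tp} & SC \ref{thm:one}\\\hline
Mean payoff, $\liminf\ge0$ or $\limsup\ge0$ & SC+RC \ref{thm:convex}, \ref{cor:four} & SC, RC \ref{thm:one}\\\hline
Expected $\liminf$ or $\limsup$ mean payoff & SC+RC \ref{thm:explicit} & SC, RC \ref{thm:one}\\\hline
Expected mean payoff on all long horizons & SC+RC+1 bit \ref{thm:bit} & SC+RC \ref{thm:two}\\\hline
\end{tabular}
\caption{Memory for $\eps$-optimal randomized strategies in finite concurrent games. The numbers refer to the statements below. The lower bounds are meant as in Remark~\ref{rem:lower}.}
\label{tab}
\end{table}

For the expected mean payoff the strategy is short enough to state here. Let the rewards lie in $[0,1]$ and let $v$ be the value of the game. After $n$ steps, in state $s$, Max plays an optimal mixed action of the discounted game with discount rate
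\begin{equation}\label{eq:rate}
\lambda=\frac{\bigl(c\cdot\max\{0,\,v(s)-\bar r_n\}\bigr)^{M}}{n+1}.
\end{equation}
The integer $M$ depends only on the game, and $c>0$ is small. This strategy is $\eps$-optimal after every history.

Mertens and Neyman also guarantee nearly the value on every sufficiently long finite horizon. The value is the same under both criteria, but we show that the strategy complexity differs by exactly one bit.

The threshold objectives are not linear in the rewards and need a second method. We charge Max a cost for each step in which his payoff is too low, so that his task is to keep the total cost finite. The main lemma (Lemma~\ref{lem:cost}) gives a condition under which he can then even keep the cost below a bound that does not depend on Min, at a small loss. This turns the objective into a safety-type objective on the counters. The method also applies to vector rewards. It gives SC+RC strategies for approaching any closed convex set (Theorem~\ref{thm:convex}), and for the expected $\liminf$ of any continuous function of the mean payoff, with no convexity or monotonicity assumption (Theorem~\ref{thm:nonlinear}).

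\smallskip\noindent\textbf{Related work.}
The classification by counters, and the idea of encoding them into the state and reducing to safety, come from \cite{MM}. The reduction there fixes one good strategy and reads deadlines off the resulting probability measure. In a game there is no single measure, and Min may postpone the decisive events beyond any deadline. Indeed, Kiefer, Mayr, Shirmohammadi and Totzke \cite{KMSTreach} construct a countable reachability game, with infinite action sets for Min, in which a step counter plus finite memory is worthless. With reward $-1$ before the target and $+1$ after it, a reward counter adds no information there. So our upper bounds do not extend to arbitrary countable games. Step counter strategies have also been studied for concurrent B\"uchi games \cite{KMSTbuchi} and for deterministic quantitative games on infinite graphs \cite{Bose}.

Hansen, Ibsen-Jensen and Neyman study the \emph{size} of a freely designed memory with randomized updates. A step counter and one private bit suffice in the Big Match \cite{HINbit}. In every finite game, $O(\log n)$ public memory modes in the first $n$ steps suffice for all long horizons, while finitely many public modes and a step counter do not suffice in general \cite{HINpublic}. These bounds and ours are incomparable. Our counters take more values, but they are fixed in advance and do not depend on the game or on $\eps$.

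Sections~\ref{sec:explicit} and~\ref{sec:bit} build on the method of \cite{MN}, which is to play discounted optimal actions at a varying rate and control the variation by the expansion of Bewley and Kohlberg \cite{BK}. What is new is that the rate can be read off the counters. In repeated games, Blackwell's approachability strategy \cite{Blackwell} depends only on the current mean payoff. Conditions for approachability in stochastic games are given in \cite{SS,Milman}.

\section{Preliminaries}

\noindent\textbf{Games.}
A \emph{game} $\G$ has a countable set $S$ of states and, for each $s\in S$, finite non-empty action sets $A(s)$ for Max and $B(s)$ for Min. Each triple $(s,a,b)$ determines a distribution with finite support over successor states $s'$. Each resulting \emph{transition} $(s,a,b,s')$ has a reward in $\R^d$, where $d=1$ unless stated otherwise. The game is \emph{finite} if $S$ is finite. Infinite games occur only as auxiliary constructions.

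A \emph{run} is an infinite path of transitions, and a \emph{history} is a finite one. We write $s_0,s_1,\dots$ for the states of a run, $r_0,r_1,\dots$ for its rewards, $R_n=\sum_{i<n}r_i$ and $\bar r_n=R_n/n$, with $\bar r_0=0$. Thus
\begin{equation}\label{eq:mean}
\bar r_{n+1}-\bar r_n=\frac{r_n-\bar r_n}{n+1}.
\end{equation}
We write $x^+=\max\{x,0\}$, and $\dist$ for Euclidean distance.

\smallskip\noindent\textbf{Strategies and probability measures.}
A \emph{strategy} maps each history to a distribution over the player's available actions. An initial state and strategies $\sigma$ of Max and $\pi$ of Min induce a probability measure $\Prob$ on runs, with expectation $\E$. The $\sigma$-algebra of the first $n$ steps is $\F_n$.

\smallskip\noindent\textbf{Objectives.}
An \emph{objective} is a bounded Borel function $f$ of the run. Events are identified with their indicators. Every objective has a value \cite{Martin,MS98},
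\[
\val_f(s)=\sup_\sigma\inf_\pi\E f=\inf_\pi\sup_\sigma\E f .
\]
The events $\PP_{\liminf\ge0}$, $\TP_{\liminf\ge0}$ and $\MP_{\liminf\ge0}$ say that the $\liminf$ of $r_n$, $R_n$ and $\bar r_n$, respectively, is non-negative. Variants such as $\MP_{\limsup>0}$ are defined in the same way. An objective is \emph{shift invariant} if deleting a finite prefix of the run does not change it. All limiting mean payoff objectives in this paper are shift invariant. In a finite game, $\liminf\bar r_n$ and $\limsup\bar r_n$ have the same value \cite{MN}, which we call the \emph{mean payoff value} $v$.

\smallskip\noindent\textbf{Strategy classes.}
A \emph{configuration} is a triple $(s,n,R)$, where $s$ is a state and $R$ is a sum of $n$ transition rewards. An \emph{SC+RC strategy} chooses its mixed action as a function of the current configuration $(s_n,n,R_n)$. An \emph{SC strategy} sees only $(s_n,n)$, an \emph{RC strategy} only $(s_n,R_n)$, and a \emph{memoryless} strategy only $s_n$. An \emph{SC+RC+1 bit strategy} also sees a bit. The bit is updated deterministically from its old value, the configuration and the transition taken, so it is known to Min.

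\smallskip\noindent\textbf{$\eps$-optimal strategies.}
A strategy of Max is \emph{$\eps$-optimal} for $f$ from $s$ if $\E f\ge\val_f(s)-\eps$ against every $\pi$. For shift invariant $f$, it is \emph{subgame $\eps$-optimal} if its continuation after every history is $\eps$-optimal from the last state of that history. For an SC+RC strategy it suffices to check $\eps$-optimality from every configuration.

A strategy is \emph{$\eps$-optimal on all long horizons} from $s$ if there is $n_0$ such that $\E\bar r_n\ge v(s)-\eps$ for all $n\ge n_0$ and all $\pi$. In the literature on stochastic games this is called uniform $\eps$-optimality. Statements for Min follow by exchanging the players and negating the rewards.

\begin{remark}\label{rem:lower}
Our lower bounds exclude the named class of strategies itself. They show that no component of the corresponding upper bound can be omitted. Unlike the lower bounds of \cite{MM}, they do not exclude the class with arbitrary finite memory added.
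\end{remark}

\section{When is one counter not sufficient?}

The Big Match is the state $\mathsf{bm}$ on the left below. Max chooses a row and Min a column. An entry $x$ gives reward $x$ and leaves the state unchanged. An entry $x^*$ leads to a sink, with reward $x$ in this and every later step. The game $\G_1$ starts in the state $\mathsf{lobby}$ on the right.
\[
\begin{array}{c|cc}
\mathsf{bm}&\text{up}&\text{down}\\\hline
\text{go}&+1&-1\\
\text{stop}&-1^*&+1^*
\end{array}
\qquad\qquad
\begin{array}{c|ccc}
\mathsf{lobby}&\text{wait}&\text{push}&\text{enter}\\\hline
\text{rest}&0&-1&0,\text{ move to }\mathsf{bm}\\
\text{probe}&-1&+1^*&0,\text{ move to }\mathsf{bm}
\end{array}
\]
This example combines known ingredients: a gadget of the kind used in \cite{CI}, the classical analysis of the Big Match \cite{BF}, and an argument of Nowak and Raghavan \cite{NR}.

\begin{lemma}\label{lem:g1}
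From $\mathsf{bm}$, the objective $\TP_{\liminf\ge0}$ has value at least $1/2$. From $\mathsf{bm}$ and from $\mathsf{lobby}$, the objective $\MP_{\liminf\ge0}$ has value at least $1/2$, and $v\ge0$.
\end{lemma}
\begin{proof}
From $\mathsf{bm}$, fix an integer $N\ge1$ and stop with probability $q_n^{-2}$, where $q_n=N+R_n\ge1$. The process that equals $-1/q_n$ in $\mathsf{bm}$ and $\pm1$ in the sink $\pm1^*$ is a submartingale. Almost every run that stays in $\mathsf{bm}$ has $\sum q_n^{-2}<\infty$, and hence $R_n\to\infty$. Therefore $\E\liminf\bar r_n\ge-1/N$ and $\Prob(R_n\to\infty)\ge\frac12-\frac1{2N}$.

In $\mathsf{lobby}$, probe with probability $1/(n+1)$ in step $n$, and start the above strategy on entering $\mathsf{bm}$. The probes have density $0$ almost surely. By the conditional Borel--Cantelli lemma, on almost every run that stays in $\mathsf{lobby}$ the sum of $1/(n+1)$ over the steps in which Min pushes is finite. These steps then have density $0$ too, and so $\bar r_n\to0$.
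\end{proof}

\begin{theorem}\label{thm:one}
Let $\eps>0$. Against every SC strategy and every RC strategy in $\G_1$, Min can enforce $\bar r_n\to-1$ with probability at least $1-\eps$. For SC strategies this also holds from $\mathsf{bm}$.

Hence neither counter alone suffices for $\MP_{\liminf\ge0}$, for $\MP_{\limsup\ge0}$ or for the expected mean payoff, and a step counter does not suffice for $\TP_{\liminf\ge0}$.
\end{theorem}
\begin{proof}
Let an SC strategy stop with probability $p_n$ in step $n$. Min enters at once. If $\sum p_n=\infty$ she always plays up. Otherwise she plays up until a step $k$ with $\sum_{n\ge k}p_n\le\eps$, and down from then on.

Against an RC strategy, Min can almost surely enter $\mathsf{bm}$ with any prescribed total $-k$. She waits at the totals where Max probes with positive probability, and pushes at the others. Let $p(R)$ be the probability of stopping at total $R$. If $\sum_{R<0}p(R)=\infty$ she then always plays up, and otherwise she always plays down. In both cases $\Prob(\bar r_n\to-1)$ tends to $1$ as $k\to\infty$.

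The last assertion follows with Lemma~\ref{lem:g1}.
\end{proof}

\section{When are two counters not sufficient?}

The counters do not tell Max \emph{when} the current part of the game began. This matters if he has to do well at every large finite time.

The game $\G_2$ contains a copy of the Big Match in which every reward $-1$ is replaced by $0$. The value of this copy is $1/2$. In the initial state only Min has a choice, and all rewards are $0$. She can wait there, or leave. Leaving leads to $\mathsf{bm}$ with probability $2/3$ and to a sink with reward $-1$ with probability $1/3$. So the initial state has mean payoff value $0$.

\begin{theorem}\label{thm:two}
In $\G_2$, no SC+RC strategy is $\frac1{50}$-optimal on all long horizons from the initial state.
\end{theorem}
\begin{proof}
Suppose there is one, and put $\eps=1/50$. Let $p(i,j)$ be its probability of stopping in the configuration $(\mathsf{bm},\,i+j+1,\,i)$. As long as Max does not stop, up increments $i$ and down increments $j$.

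Let Min wait $j$ times, leave, play up $k$ times, and then toss a fair coin forever. The expected mean payoff converges to $\frac13\prod_{i<k}(1-p(i,j))-\frac13$. This is at least $-\eps$ for every $k$. Hence
\[
\sum_{i\ge0}p(i,j)\le-\ln(1-3\eps)\le4\eps\qquad\text{for every }j .
\]
Given $n\ge1$, sum this over $j<3n$. It follows that some $i<n$ satisfies $\sum_{j<3n}p(i,j)\le12\eps$.

Now let Min leave at once, play up $i$ times, and then play down $3n$ times. Given that $\mathsf{bm}$ is reached, Max stops during the downs with probability at most $12\eps$. At the horizon $N=1+i+3n\le4n$ we get
\[
\E R_N\le\tfrac23(i+36\eps n)-\tfrac13(i+3n)\le\bigl(24\eps-\tfrac23\bigr)n .
\]
Thus $\E\bar r_N\le6\eps-\frac16<-\eps$ for arbitrarily large $N$, a contradiction.
\end{proof}

\section{Upper bounds}

We first treat the expected mean payoff by explicit strategies, and then the other objectives by the cost method. Both use the fact that the mean payoff moves too slowly to make short excursions.

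\begin{lemma}\label{lem:slow}
Let $\Lambda>0$ and $y_n\ge0$, with $|y_{n+1}-y_n|\le\Lambda/(n+1)$ for all large $n$. If $\sum_n y_n/(n+1)<\infty$, then $y_n\to0$.
\end{lemma}
\begin{proof}
If $n$ is large and $y_n\ge2\zeta>0$, then $y_k\ge\zeta$ for $n\le k\le n+\zeta(n+1)/\Lambda$. These terms contribute at least $\zeta^2/(\Lambda+\zeta)$ to the tail of the series. This cannot happen for arbitrarily large $n$.
\end{proof}

\subsection{Expected Mean Payoff}\label{sec:explicit}

Here and in Section~\ref{sec:bit}, $\G$ is finite and its rewards lie in $[0,1]$. The latter is no restriction, since an increasing affine change of the rewards preserves the strategy classes SC+RC and SC+RC+1 bit.

For $\lambda\in(0,1]$, let $v_\lambda$ be the value of the objective $\sum_n\lambda(1-\lambda)^nr_n$. By \cite{Shapley}, Max has a memoryless strategy $x_\lambda$ such that one step from any state $s$, against any action of Min, gives a reward $r$ and a successor $s'$ with
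\begin{equation}\label{eq:shapley}
\E\bigl[\lambda r+(1-\lambda)v_\lambda(s')\bigr]\ge v_\lambda(s).
\end{equation}
By \cite{BK}, there is an integer $M\ge1$ such that $v_\lambda$ is a convergent power series in $\lambda^{1/M}$ for small $\lambda$. Its limit $v_0$ is the mean payoff value $v$ \cite{MN}. Put $\alpha=1/M$. Then there are $L\ge1$ and $\lambda_0\in(0,1]$ with
\begin{equation}\label{eq:bk}
|v_\lambda(s)-v_{\lambda'}(s)|\le L\,|\lambda^\alpha-(\lambda')^\alpha|\qquad(s\in S,\ \lambda,\lambda'\in[0,\lambda_0]).
\end{equation}
Let $x_0$ be an accumulation point of $x_\lambda$ as $\lambda\to0$. Then \eqref{eq:shapley} also holds for $\lambda=0$.

Step $n$ is a \emph{jump} if $v(s_{n+1})\ne v(s_n)$. Let $J_n$ be the indicator of this event. For $\lambda\le\lambda_0$ we have $v_\lambda(s_{n+1})\ge v(s_n)-J_n-L\lambda^\alpha$. So if Max plays $x_\lambda$ in step $n$, then \eqref{eq:shapley} gives
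\begin{equation}\label{eq:step}
\E\bigl[v_\lambda(s_{n+1})-v_\lambda(s_n)\mid\F_n\bigr]\ge\lambda\,\E\bigl[v(s_n)-r_n-J_n\mid\F_n\bigr]-L\lambda^{1+\alpha}.
\end{equation}

A counter strategy compares the entire past with the value of the \emph{current} state, so every jump upsets its accounting. The next lemma uses convexity to show that a small error per jump is affordable. Let $\gamma\in(0,1]$ be a lower bound on the distance between distinct values of $v$.

\begin{lemma}\label{lem:jump}
Let $\eps\in(0,1]$ and $\beta=\eps\gamma^2/40$. Fix strategies of both players. Let $Z_n$ and $D_n\ge0$ be $\F_n$-measurable, and let $\xi_n\ge0$ be random variables. Suppose that $|Z_n-v(s_n)|\le\beta$, that $\sum_n\xi_n\le\beta$, and that
\[
\E[Z_{n+1}-Z_n\mid\F_n]\ge D_n-\E[\beta J_n+\xi_n\mid\F_n]\qquad\text{for all }n.
\]
Then $\E\sum_nD_n\le4$ and $\E\sum_nJ_n\le32/\gamma^2$. In particular $v(s_n)$ is almost surely eventually constant, and we write $v(s_\infty)$ for its limit. Moreover, $\E v(s_\tau)\ge v(s_0)-\eps$ for every stopping time $\tau\le\infty$.
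\end{lemma}
\begin{proof}
We have
\[
(1+Z_{n+1})^2-(1+Z_n)^2=2(1+Z_n)(Z_{n+1}-Z_n)+(Z_{n+1}-Z_n)^2 .
\]
Here $1\le2(1+Z_n)\le5$ and $(Z_{n+1}-Z_n)^2\ge\gamma^2J_n/4$. Since $5\beta\le\gamma^2/8$, the left side has expectation at least $\E[D_n+\gamma^2J_n/8-5\xi_n]$. Summing over $n$ gives
\[
\E\sum_n\bigl(D_n+\gamma^2J_n/8\bigr)\le(2+\beta)^2-(1-\beta)^2+5\beta\le4 .
\]
Summing the hypothesis up to $\tau\wedge n$ now gives $\E Z_{\tau\wedge n}\ge Z_0-32\beta/\gamma^2-\beta$. Hence $\E v(s_{\tau\wedge n})\ge v(s_0)-35\beta/\gamma^2$. Let $n\to\infty$.
\end{proof}

\begin{theorem}\label{thm:explicit}
Let $\G$ be a finite game with rewards in $[0,1]$, and let $\eps\in(0,1]$. For all sufficiently small $c>0$, the SC+RC strategy that plays $x_\lambda$ with $\lambda$ given by \eqref{eq:rate} has the following properties, from every configuration $(s,k,R)$ and against every strategy of Min.
\begin{enumerate}
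\item Almost surely $v(s_n)$ is eventually constant and $\liminf\bar r_n\ge v(s_\infty)$.
\item $\E v(s_\tau)\ge v(s)-\eps$ for every stopping time $\tau\le\infty$.
\end{enumerate}
In particular, it is subgame $\eps$-optimal for $\liminf\bar r_n$ and for $\limsup\bar r_n$.
\end{theorem}
\begin{proof}
Number the steps from $k$ on, and include $R$ in the totals. This does not affect $\liminf\bar r_n$. Let $c\le\lambda_0$, and put
\[
t_n=v(s_n)-\bar r_n,\qquad y_n=t_n^+,\qquad\lambda_n=\frac{(cy_n)^M}{n+1},\qquad\Gamma(t)=\frac{c^M(t^+)^{M+1}}{M+1}.
\]
We apply Lemma~\ref{lem:jump} to $Z_n=v_{\lambda_n}(s_n)-\Gamma(t_n)$. By \eqref{eq:bk}, $|Z_n-v(s_n)|\le(L+1)c$. The increment of $Z_n$ has three parts.

\emph{The state changes.} Since $\lambda_n\le c/(n+1)$, inequality \eqref{eq:step} gives
\[
\E[v_{\lambda_n}(s_{n+1})-v_{\lambda_n}(s_n)\mid\F_n]\ge\E[\lambda_n(v(s_n)-r_n)-cJ_n\mid\F_n]-Lc(n+1)^{-1-\alpha}.
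\]

\emph{The rate changes.} We have $\lambda_n^\alpha=cy_n(n+1)^{-\alpha}$ and $|y_{n+1}-y_n|\le\frac1{n+1}+J_n$. By \eqref{eq:bk},
\[
v_{\lambda_{n+1}}(s_{n+1})-v_{\lambda_n}(s_{n+1})\ge-2Lc(n+1)^{-1-\alpha}-LcJ_n .
\]

\emph{The shortfall changes.} On $[-1,1]$ we have $0\le\Gamma\le c$, and $\Gamma'$ is $Mc$-Lipschitz. Also $\Gamma'(t_n)=(n+1)\lambda_n$. Expand $\Gamma(v(s_n)-\bar r_{n+1})$ around $t_n$ using \eqref{eq:mean}, and note that it differs from $\Gamma(t_{n+1})$ by at most $cJ_n$. This gives
\[
\Gamma(t_n)-\Gamma(t_{n+1})\ge\lambda_n(r_n-\bar r_n)-Mc(n+1)^{-2}-cJ_n .
\]

When we add the three parts, the reward $r_n$ cancels:
\[
\E[Z_{n+1}-Z_n\mid\F_n]\ge\lambda_nt_n-(L+2)c\,\E[J_n\mid\F_n]-(3L+M)c\,(n+1)^{-1-\alpha}.
\]
The last term is summable. So for small $c$, independently of the initial configuration, Lemma~\ref{lem:jump} applies with $D_n=\lambda_nt_n=c^My_n^{M+1}/(n+1)$. It yields item~2. It also shows that almost surely there are finitely many jumps and $\sum_ny_n^{M+1}/(n+1)<\infty$. After the last jump, $y_n^{M+1}$ changes by at most $(M+1)/(n+1)$ in step $n$. So $y_n\to0$ by Lemma~\ref{lem:slow}, which proves item~1.
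\end{proof}

\subsection{All Long Horizons}\label{sec:bit}

The rate \eqref{eq:rate} is too small to react within a short fraction of the elapsed time. To react faster, Max keeps a credit in the manner of \cite{MN}. We arrange that the counters determine this credit up to two possibilities.

\begin{theorem}\label{thm:bit}
In every finite game and for every $\eps>0$, Max has an SC+RC+1 bit strategy that, from every initial state, is $\eps$-optimal on all long horizons and $\eps$-optimal for $\liminf\bar r_n$.
\end{theorem}
\begin{proof}
Assume $\eps\le1$. Put $\delta=\eps/3$ and $\beta=\delta\gamma^2/40$. We will choose a large $Q$, then a small $\mu>0$, and then a large integer $n_0\ge4/\mu$.

\emph{The strategy.} Epoch $0$ consists of the times in $[0,n_0)$, and epoch $k\ge1$ of those in $[2^{k-1}n_0,2^kn_0)$. For $n$ in epoch $k$ let $\ell_n=\mu2^kn_0$. So $\ell_n\le2\mu n$ for $n\ge n_0$. Max maintains a \emph{credit} $q_n$ with
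\begin{equation}\label{eq:credit}
0\le q_n<2\ell_n,\qquad q_n\equiv R_n-(v(s_n)-\delta)n\pmod{\ell_n}.
\end{equation}
Given the configuration, exactly two real numbers satisfy \eqref{eq:credit}. The bit records which of them is $q_n$. Initially $q_0=\ell_0$. After step $n$ let
\[
q_n'=q_n+r_n-v(s_n)+\delta\ \in\ [q_n-1,\,q_n+2].
\]
If the step is not a jump, the epoch does not change and $0\le q'_n<2\ell_n$, then put $q_{n+1}=q_n'$. This preserves \eqref{eq:credit}. Otherwise Max \emph{resets}: he takes for $q_{n+1}$ the unique number in $[\ell_{n+1}/2,\,3\ell_{n+1}/2)$ that satisfies the congruence. In step $n$ he plays $x_{\lambda(q_n)}$, where $\lambda(q)=(q+Q)^{-1-\alpha}$.

\emph{The potential.} For $q\ge-1$ let $\psi(q)=M(q+Q)^{-\alpha}$, so that $\psi'=-\lambda$. Let $\Psi(s,q)=v_{\lambda(q)}(s)-\psi(q)$. For large $Q$ we have $\lambda(-1)\le\lambda_0$, $\lambda(0)+2\psi(0)\le\beta$, and $L\lambda(q)^\alpha\le\psi(q)$ for all $q\ge-1$. Then \eqref{eq:bk} gives
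\begin{equation}\label{eq:psi}
v(s)-2\psi(q)\le\Psi(s,q)\le v(s).
\end{equation}
For $q\ge0$ and $q'\in[q-1,q+2]$, the three quantities
\[
L\lambda(q)^{1+\alpha},\qquad L\,|\lambda(q')^\alpha-\lambda(q)^\alpha|,\qquad|\psi(q)-\psi(q')-\lambda(q)(q'-q)|
\]
are $O\bigl((q+Q)^{-1-\alpha-\alpha^2}\bigr)$. Fix $Q$ so large that, in addition, their sum is always at most $\delta\lambda(q)/2$. Then \eqref{eq:bk} and \eqref{eq:step} give
\begin{equation}\label{eq:drift}
\E[\Psi(s_{n+1},q'_n)-\Psi(s_n,q_n)\mid\F_n]\ge\tfrac\delta2\lambda(q_n)-\lambda(0)\,\E[J_n\mid\F_n].
\end{equation}
Put $N^*=32/\gamma^2+8/(\delta\lambda(1))$, and fix $\mu$ with $4\mu(N^*+2)\le\delta$.

\emph{The resets.} By \eqref{eq:psi}, replacing $q'_n$ by $q_{n+1}$ in a reset lowers $\Psi$ by at most $2\psi(\ell_{n+1}/2)\le2\psi(0)$. Let $\xi_n=2\psi(\ell_{n+1}/2)$ if step $n$ is a reset but not a jump, and $\xi_n=0$ otherwise. Unless the epoch changes, such a reset comes at least $\ell_{n+1}/4$ steps after the previous reset or the start. So at most $1+4/\mu$ of them have $n+1$ in a given epoch, and
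\[
\sum_n\xi_n\le2(1+4/\mu)\sum_{k\ge0}\psi(\mu2^{k-1}n_0).
\]
Fix $n_0$ so that this is at most $\beta$. By \eqref{eq:drift}, Lemma~\ref{lem:jump} applies to $Z_n=\Psi(s_n,q_n)$ and $D_n=\delta\lambda(q_n)/2$, with $\delta$ in place of $\eps$. Thus $\E v(s_n)\ge v(s_0)-\delta$ for all $n\le\infty$.

\emph{The payoff.} Call step $i$ \emph{bad} if it is a jump or $q'_i<0$, and let $N$ be the number of bad steps. If $q'_i<0$ then $q_i<1$, and so $D_i\ge\delta\lambda(1)/2$. Hence $\E N\le N^*$ by Lemma~\ref{lem:jump}. By the definition of $q'_i$,
\[
\sum_{i<n}\bigl(r_i-v(s_i)+\delta\bigr)=q_n-q_0-\sum_{i<n}(q_{i+1}-q'_i).
\]
A term $q_{i+1}-q'_i$ is at most $2\ell_{i+1}$, and it can be positive only at a bad step or a change of epoch. Since $\ell$ doubles with each epoch, $q_0$ and the changes of epoch together contribute at most $4\ell_n$. So the right side is at least $-2\ell_n(N+2)$, and
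\[
\bar r_n\ge\frac1n\sum_{i<n}v(s_i)-\delta-4\mu(N+2)\qquad(n\ge n_0).
\]
Taking expectations gives $\E\bar r_n\ge v(s_0)-3\delta$ for all $n\ge n_0$. Taking the $\liminf$ first gives $\E\liminf\bar r_n\ge v(s_0)-3\delta$.
\end{proof}

\subsection{Finite Cost and Total Payoff}\label{sec:cost}

Consider a game with a countable state set $X$ whose transitions carry \emph{costs} in a bounded interval $[0,\bar c]$. Let $\Cost\in[0,\infty]$ be the total cost of a run, and $\Cost^{<n}$ the cost of its first $n$ steps. For $\eta\ge0$ and $U\colon X\to[0,1]$, let $(\Phi_\eta U)(x)$ be the value of the one-step game at $x$ with payoff $e^{-\eta\Cost^{<1}}U(s_1)$. The operator $\Phi_\eta$ is monotone. Since each state has finitely many transitions, it is continuous in $\eta$ and under pointwise limits of $U$.

Fix $h\colon X\to[0,1]$ with $\Phi_0h\le h$, for example $h=1$. Put $h_\infty=\liminf h(s_n)$ and
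\[
f_\eta=e^{-\eta\Cost}\,h_\infty\quad(\eta>0),\qquad\qquad f_0=\one\{\Cost<\infty\}\,h_\infty .
\]
We want good memoryless strategies for $f_0$. For $f_\eta$ they exist by the standard argument for safety games; cf.~\cite{MS96}.

\begin{lemma}\label{lem:safety}
For $\eta>0$, Max has a memoryless strategy $\sigma_\eta$ that is optimal for $f_\eta$ from every state. The value $U_\eta$ satisfies $U_\eta=\Phi_\eta U_\eta$.
\end{lemma}
\begin{proof}
As $\Phi_\eta h\le h$, the iterates $\Phi_\eta^kh$ decrease to a fixed point $U\le h$. Let $\sigma_\eta$ play optimally in the one-step games that define $\Phi_\eta U$. Then $e^{-\eta\Cost^{<n}}U(s_n)$ is a bounded submartingale whose limit is at most $f_\eta$. So $\sigma_\eta$ guarantees $U(s_0)$.

Conversely, by backward induction Min can hold the expectation of $e^{-\eta\Cost^{<k}}h(s_k)$ to $(\Phi^k_\eta h)(s_0)$. From step $k$ on she can make $h(s_n)$ a supermartingale. Then $\E f_\eta\le(\Phi_\eta^kh)(s_0)$. Let $k\to\infty$.
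\end{proof}

As $\eta\downarrow0$, the objectives $f_\eta$ increase to $f_0$, and the values $U_\eta$ increase to a limit $U_+$. In an MDP, monotone convergence would give $U_+=\val_{f_0}$. In a game, Min's best reply depends on $\eta$, and we have to combine these replies into one strategy.

\begin{lemma}\label{lem:cost}
Let $Y\subseteq X$ be such that every transition starting outside $Y$ costs at least $1$. Let $Y'$ consist of the states in $Y$ and their successors. If $U_\eta\to U_+$ uniformly on $Y'$, then $\val_{f_0}=U_+$. Hence, for every $\eps>0$ and all small $\eta$, the strategy $\sigma_\eta$ is $\eps$-optimal for $f_0$ from every state in $Y$.
\end{lemma}
\begin{proof}
Since $f_0\ge f_\eta$, it suffices to show $\val_{f_0}\le U_+$. Letting $\eta\to0$ in Lemma~\ref{lem:safety} gives $U_+=\Phi_0U_+$. Fix $\zeta>0$ and put $\zeta_j=\zeta2^{-j}$ for $j\ge1$. Choose $\eta_j>0$ with $(1+\bar c)\eta_j\le\zeta_j$ and $U_+-U_{\eta_j}\le\zeta_j$ on $Y'$.

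Min plays in phases. A phase begins whenever none is running and the state is in $Y$. It ends as soon as the cost incurred in it reaches $1$ or the state leaves $Y$. Thus a phase costs at most $1+\bar c$, and it can only end in $Y'$. During the $j$-th phase Min follows a strategy $\pi_j$ that is $\zeta_j$-optimal for her for $f_{\eta_j}$ from the first state $x$ of the phase. Between phases she makes $U_+(s_n)$ a supermartingale.

Define the \emph{outcome} $O_j$ of the $j$-th phase to be $U_+$ of its last state if it ends, and $h_\infty$ if it does not. We claim that, given the history at the start of the phase,
\begin{equation}\label{eq:phase}
\E O_j\le U_+(x)+3\zeta_j ,
\end{equation}
whatever Max does. The law of $O_j$ does not depend on the play after the phase. So, to prove \eqref{eq:phase}, we may assume that afterwards Min stays with $\pi_j$ and Max switches to $\sigma_{\eta_j}$. For the run starting at $x$ we then have
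\[
U_+(x)+\zeta_j\ \ge\ \E f_{\eta_j}\ \ge\ e^{-(1+\bar c)\eta_j}\,\E(O_j-\zeta_j)^+\ \ge\ \E O_j-2\zeta_j .
\]

If the $j$-th phase never begins, put $O_j=h_\infty$ when an earlier phase lasts forever, and $O_j=0$ otherwise. Put $O_0=U_+(s_0)$. By \eqref{eq:phase} and optional stopping between the phases, $\E O_j\le\E O_{j-1}+3\zeta_j$. So $\E O_j\le U_+(s_0)+3\zeta$ for all $j$.

Every completed phase costs at least $1$ or is followed by a transition that costs at least $1$. Staying outside $Y$ forever has infinite cost. So on a run of finite cost some phase lasts forever. Hence $f_0\le\liminf O_j$, and Fatou's lemma gives $\E f_0\le U_+(s_0)+3\zeta$.
\end{proof}

If $X$ is finite, the hypothesis holds with $Y=X$. Taking $h=1$ and charging $1$ for each negative reward, we recover the known memoryless $\eps$-optimal strategies for $\PP_{\liminf\ge0}$, which in finite games is a co-B\"uchi objective \cite{CAH}.

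\begin{theorem}\label{thm:tp}
In every finite game with integer rewards and for every $\eps>0$, Max has an RC strategy that is $\eps$-optimal for $\TP_{\liminf\ge0}$ from every initial state.
\end{theorem}
\begin{proof}
Encode the reward counter into the state, so that $X=S\times\mathbb Z$. Let $h=1$. A transition from $(s,R)$ costs $1$ if $R<0$, and $0$ otherwise. From the states $(s,0)$, the objective $f_0$ is $\TP_{\liminf\ge0}$. Let $Y=\{(s,R):R\ge0\}$. Then $R\ge-r_{\max}$ on $Y'$, where $r_{\max}$ bounds the absolute values of the rewards.

Both $U_\eta(s,R)$ and $U_+(s,R)$ are non-decreasing in $R$. Given $\zeta>0$, choose $R^*\ge0$ with $U_+(s,R^*)\ge\sup_RU_+(s,R)-\zeta$ for all $s$. For small $\eta$ we have $U_+-U_\eta\le\zeta$ on the finitely many states with $-r_{\max}\le R\le R^*$. For $R>R^*$ we then get $U_\eta(s,R)\ge U_\eta(s,R^*)\ge U_+(s,R)-2\zeta$. So the convergence is uniform on $Y'$, and Lemma~\ref{lem:cost} applies. A memoryless strategy on $X$ is an RC strategy.
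\end{proof}

For mean payoff objectives, uniform convergence holds because Max can ignore the past at bounded cost. A \emph{monitor} of a finite game $\G$ has a countable set of modes, including an initial mode $\mm_0$. On each transition of $\G$ it changes its mode deterministically and charges a non-negative, uniformly bounded cost. Let $\Cost_\mm$ be the total cost of a run of $\G$ when the monitor starts in $\mm$. The product of $\G$ with the monitor is a game with costs.

\begin{lemma}\label{lem:monitor}
Let $h\colon S\to[0,1]$ satisfy $\Phi_0h\le h$. Suppose there are a constant $\Lambda$ and, for each mode $\mm$, a constant $\Lambda_\mm\ge1$, such that on all runs
\[
\Cost_\mm\le\Cost_{\mm_0}+\Lambda\qquad\text{and}\qquad\Cost_{\mm_0}\le\Lambda_\mm(\Cost_\mm+1).
\]
Then $U_\eta\to U_+$ uniformly on the product, so Lemma~\ref{lem:cost} applies with $Y=X$.
\end{lemma}
\begin{proof}
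The first inequality gives $U_\eta(s,\mm)\ge e^{-\eta\Lambda}U_\eta(s,\mm_0)$. The second gives $U_{\eta/\Lambda_\mm}(s,\mm_0)\ge e^{-\eta}U_\eta(s,\mm)$, and hence $U_+(s,\mm)\le U_+(s,\mm_0)$. Therefore
\[
U_+(s,\mm)-U_\eta(s,\mm)\le U_+(s,\mm_0)-e^{-\eta\Lambda}U_\eta(s,\mm_0).
\]
The right side does not depend on $\mm$, and it tends to $0$ for each of the finitely many $s$.
\end{proof}

\subsection{Mean Payoff Thresholds}

Now let $\G$ be a finite game with rewards in $\R^d$. The reward counter then holds a vector. Let $K$ be the convex hull of the rewards and $0$. After scaling, $K$ has diameter at most $1$.

Let $g\colon S\times K\to[0,1]$ be $\Lambda$-Lipschitz in its second argument. The \emph{counter monitor} for $g$ has the counter values $(k,R)$ as its modes, with $\mm_0=(0,0)$. A transition from $s$ in mode $(k,R)$ costs $g(s,R/k)/(k+1)$, where $R/k=0$ for $k=0$. Memoryless strategies in the product are exactly the SC+RC strategies.

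Let $k\ge1$. If the monitor starts in $(k,R)$, then after $n$ steps it holds the mean $(R+R_n)/(k+n)$, which is within $k/(k+n)$ of $\bar r_n$. We have $\sum_{n\ge0}\frac k{(k+n)(k+n+1)}=1$ and $n+1\le k+n+1\le(k+1)(n+1)$. It follows that
\begin{equation}\label{eq:shift}
\Cost_{(k,R)}\le\Cost_{(0,0)}+\Lambda,\qquad\Cost_{(0,0)}\le(k+1)\bigl(\Cost_{(k,R)}+\Lambda\bigr).
\end{equation}
So Lemma~\ref{lem:monitor} applies to counter monitors, and the initial mode does not affect whether the cost is finite.

For a non-empty closed set $C\subseteq\R^d$, let $\App(C)$ be the event $\dist(\bar r_n,C)\to0$. Let $\App_\delta(C)$ be the event $\limsup\dist(\bar r_n,C)<\delta$. We first show that a convex set can be approached at a speed that does not depend on Min.

\begin{lemma}\label{lem:speed}
Let $C\subseteq K$ be non-empty, closed and convex. Then $\val_{\App(C)}=\inf_{\delta>0}\val_{\App_\delta(C)}$. Moreover, for every $\eps>0$ there are a sequence $\theta_n\to0$ and a strategy of Max such that, from every state $s$ and against every $\pi$,
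\[
\Prob\bigl(\dist(\bar r_n,C)\le\theta_n\text{ for all }n\ge1\bigr)\ge\val_{\App(C)}(s)-\eps .
\]
\end{lemma}
\begin{proof}
For a finite sequence $w$ of rewards, let $\Delta(w)$ be the distance of its sum from the set $|w|\cdot C$. Since $C$ is convex and $K$ has diameter at most $1$,
\begin{equation}\label{eq:sub}
\Delta(w)\le|w|,\qquad\Delta(ww')\le\Delta(w)+\Delta(w'),\qquad\Delta(w')\le\Delta(ww')+|w| .
\end{equation}
Let $\Safe(\delta,N)$ be the event that $\Delta(r_0\cdots r_{n-1})\le\delta n+N$ for all $n$. Put $u_\delta=\sup_N\val_{\Safe(\delta,N)}$.

\emph{A fixed tolerance.} We show $u_\delta\ge\val_{\App_\delta(C)}$. Let $P(w)$ be the maximum of $\Delta(w')-\delta|w'|$ over the prefixes $w'$ of $w$, including the empty one. Consider the monitor whose mode is the sequence $w$ of rewards so far, and which charges the increase of $P$. This increase lies in $[0,1]$. By \eqref{eq:sub},
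\[
\Cost_w\le\Cost_{\mm_0}\le\Cost_w+P(w)+(1+\delta)|w| .
\]
Runs in $\App_\delta(C)$ have finite cost. So Lemmas~\ref{lem:cost} and~\ref{lem:monitor}, with $h=1$, give $U_+(s,\mm_0)\ge\val_{\App_\delta(C)}(s)$. On the other hand, $\Safe(\delta,N)$ is the event $\Cost_{\mm_0}\le N$, and $\sigma_\eta$ guarantees it with probability at least $U_\eta(s,\mm_0)-e^{-\eta N}$. Hence $u_\delta(s)\ge U_+(s,\mm_0)$.

\emph{A vanishing tolerance.} As $\delta\downarrow0$, the functions $u_\delta$ decrease to a limit $u$. Let $\eps_k=\eps2^{-k-1}$ for $k\ge1$. Since $S$ is finite, we can choose $\delta_k\downarrow0$ with $u_{\delta_k}\le u+\eps_k$. We can also choose integers $N_k\ge1$ and strategies $\sigma^k$ that guarantee $\Safe(\delta_k,N_k)$ with probability at least $u(s)-\eps_k$ from every state $s$.

Put $T_k=k(N_1+\dots+N_{k+1})$. Let $G_k$ be the event that the inequality defining $\Safe(\delta_k,N_k)$ holds for all $n\le T_k$. By \eqref{eq:sub}, a run in $\Safe(\delta_k,N_k)$ has its suffix from step $T_k$ in $\Safe(\delta_k,N_k+(1+\delta_k)T_k)$. By changing her strategy at step $T_k$, Min can hold the probability of the latter event to $u_{\delta_k}(s_{T_k})$, up to an arbitrarily small error. So $\sigma^k$ satisfies, against every $\pi$,
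\[
\E\bigl[\one_{G_k}\,u(s_{T_k})\bigr]\ge u(s_0)-2\eps_k .
\]
Let Max play $\sigma^1$ for $T_1$ steps, then $\sigma^2$ afresh for $T_2$ steps, and so on. By induction, with probability at least $u(s_0)-\eps$ the $k$-th block satisfies $G_k$ for every $k$. On this event, for $n$ in block $k+1$ with $k\ge1$, \eqref{eq:sub} bounds $\dist(\bar r_n,C)$ by $1/k$ plus the average of the tolerances $\delta_i$ in force during the first $n$ steps. This bound is deterministic and tends to $0$. Call it $\theta_n$, and put $\theta_n=1$ in the first block.

Since $\eps$ was arbitrary, $\val_{\App(C)}\ge u\ge\inf_\delta\val_{\App_\delta(C)}\ge\val_{\App(C)}$. Both assertions follow.
\end{proof}

\begin{theorem}\label{thm:convex}
Let $\G$ be a finite game with rewards in $\R^d$, let $C\subseteq\R^d$ be non-empty, closed and convex, and let $\eps>0$. Then Max has a subgame $\eps$-optimal SC+RC strategy for $\App(C)$. In particular, this holds for $\MP_{\liminf\ge0}=\App([0,\infty))$.
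\end{theorem}
\begin{proof}
If $C\cap K$ is empty, then so is the objective. Otherwise $\App(C)=\App(C\cap K)$ by compactness, so assume $C\subseteq K$. Take $\theta_n$ from Lemma~\ref{lem:speed} for $\eps/2$, and define
\[
g(a)=\inf_{n\ge1}\Bigl(\frac1n+\bigl(\dist(a,C)-\theta_n\bigr)^+\Bigr)\qquad(a\in K).
\]
This function is $1$-Lipschitz and positive outside $C$. It is at most $1$, because $\theta_1=1$. Use the counter monitor for $g$, with $h=1$.

On the event in Lemma~\ref{lem:speed} we have $g(\bar r_n)\le1/n$ for $n\ge1$, and so $\Cost_{(0,0)}\le2$. By \eqref{eq:shift}, the cost is then at most $3$ from every mode $\mm$. Hence
\[
U_\eta(s,\mm)\ge e^{-3\eta}\bigl(\val_{\App(C)}(s)-\eps/2\bigr).
\]
Take $\eta=\eps/6$. From every configuration with state $s$, the SC+RC strategy $\sigma_\eta$ keeps the cost finite with probability at least $\val_{\App(C)}(s)-\eps$. Finite cost implies $g(\bar r_n)\to0$, by \eqref{eq:mean} and Lemma~\ref{lem:slow}. Since $K$ is compact, this implies $\App(C)$.
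\end{proof}

To cover $\limsup$ thresholds, and hence also Min's side, we need a version of the Mertens--Neyman theorem for probabilities. It follows from the pathwise guarantee of Theorem~\ref{thm:explicit}.

\begin{lemma}\label{lem:limsup}
In every finite game with real rewards, $\MP_{\liminf\ge0}$ and $\MP_{\limsup\ge0}$ have the same value.
\end{lemma}
\begin{proof}
Let the rewards lie in $[-1,1]$, and let $u$ be the value of $\MP_{\limsup\ge0}$. Fix $\kappa\ge1$ and a value $\theta>0$ of $u$, and put $T=u^{-1}(\theta)$. Form a game $\G'$ by turning each state $s\notin T$ into a sink with reward $\kappa(u(s)-\theta)$. Let $z$ be the mean payoff value of $\G'$. After rescaling, Theorem~\ref{thm:explicit} applies to $\G'$, for either player.

\emph{We claim that $z\ge0$ on $T$.} Suppose that the minimum $m$ of $z$ on $T$ is negative, and start in a state of $T$ that attains it. Let $\gamma'>0$ bound the gaps between distinct values of $z$ from below. Let $\tau$ be the first time with $s_\tau\notin T$ or $z(s_\tau)\ne m$. Until $\tau$, Min plays her strategy of Theorem~\ref{thm:explicit} in $\G'$ with error $\eps$. From $\tau$ on she plays $\eps$-optimally against $\MP_{\limsup\ge0}$ in $\G$.

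Fix any strategy of Max. Let $p_\infty$, $p_{\rm in}$ and $p_{\rm out}$ be the probabilities that $\tau=\infty$, that $s_\tau\in T$, and that $s_\tau\notin T$. Let $x=\E[\one\{\tau<\infty\}(u(s_\tau)-\theta)]$. Item~2 of Theorem~\ref{thm:explicit} gives $mp_\infty+(m+\gamma')p_{\rm in}+\kappa x\le m+\eps$, that is,
\[
\kappa x\le-|m|\,p_{\rm out}-\gamma'p_{\rm in}+\eps .
\]
By item~1, $\limsup\bar r_n\le m<0$ almost surely on $\{\tau=\infty\}$. So Max wins with probability at most
\[
\theta(1-p_\infty)+x+\eps\ \le\ \theta-\min\{\theta,\,|m|/\kappa,\,\gamma'/\kappa\}+2\eps .
\]
For small $\eps$ this contradicts $u=\theta$ on $T$, and the claim follows.

\emph{Playing inside $T$.} From any state of $T$, let Max play his strategy of Theorem~\ref{thm:explicit} in $\G'$ with error at most $1$, and now let $\tau$ be the time of leaving $T$. Almost surely on $\{\tau=\infty\}$ we have $0\le z(s_\infty)\le\liminf\bar r_n\le1$. So staying in $T$ wins $\MP_{\liminf\ge0}$, and item~2 gives
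\begin{equation}\label{eq:exit}
\E[\one\{\tau<\infty\}(u(s_\tau)-\theta)]\ge-2/\kappa .
\end{equation}
For $\theta=0$, inequality \eqref{eq:exit} holds for every strategy.

\emph{Combining the strategies.} Whenever $u(s_n)$ changes, let Max start the strategy for the new value. Let $P_j$ be the probability of at least $j$ changes. Let $W_j$ be the value of $u$ after the $j$-th change, or its final value if there are fewer changes. Let $\gamma_u\in(0,1]$ bound the gaps of $u$ from below. By \eqref{eq:exit},
\[
\E[W_{j+1}-W_j]\ge-\frac2\kappa P_j,\qquad\E[W_{j+1}^2-W_j^2]\ge\gamma_u^2P_{j+1}-\frac4\kappa P_j .
\]
For $\kappa\ge8/\gamma_u^2$, summing the second inequality gives $\sum_{j\ge0}P_j\le4/\gamma_u^2$. So $u(s_n)$ almost surely has a final value $W$, and $\E W\ge u(s_0)-8/(\kappa\gamma_u^2)$ by the first inequality. Finally, $\Prob(\MP_{\liminf\ge0})\ge\Prob(W>0)\ge\E W$. Letting $\kappa\to\infty$ shows that $\MP_{\liminf\ge0}$ has value at least $u$. The reverse inequality is trivial.
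\end{proof}

\begin{corollary}\label{cor:four}
In every finite game with real rewards and for every $\eps>0$, both players have subgame $\eps$-optimal SC+RC strategies for each of $\MP_{\liminf\ge0}$, $\MP_{\limsup\ge0}$, $\MP_{\liminf>0}$ and $\MP_{\limsup>0}$.
\end{corollary}
\begin{proof}
The complement of each of these events is another of them for the negated rewards, so it suffices to consider Max. The first two cases follow from Theorem~\ref{thm:convex} and Lemma~\ref{lem:limsup}. By shifting the rewards, both of these statements hold for every threshold.

Apply Lemma~\ref{lem:speed} to Min with $C=K\cap(-\infty,0]$, and pass to complements. This shows that the value of $\MP_{\limsup>0}$ is the limit, as $\delta\downarrow0$, of the values of $\MP_{\limsup\ge\delta}$. By Lemma~\ref{lem:limsup}, these equal the values of $\MP_{\liminf\ge\delta}$. Since $\MP_{\liminf\ge\delta}\subseteq\MP_{\liminf>0}\subseteq\MP_{\limsup>0}$, a subgame $\eps/2$-optimal SC+RC strategy for $\MP_{\liminf\ge\delta}$ with small $\delta$ serves for both strict objectives.
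\end{proof}

\subsection{Nonlinear Functions of the Mean Payoff}

For a non-convex criterion, concatenating good blocks as in Lemma~\ref{lem:speed} need not give a good run. The cost method still applies if the cost measures the shortfall from the value of the current state. We use the following result.

\begin{theorem}[\cite{MY}; see also \cite{FHMP}]\label{thm:subgame}
In a finite game with a bounded, Borel and shift invariant objective, Max has a subgame $\delta$-optimal strategy, with unrestricted memory, for every $\delta>0$.
\end{theorem}

\begin{theorem}\label{thm:nonlinear}
Let $\G$ be a finite game with rewards in $\R^d$, let $\varphi\colon\R^d\to\R$ be continuous, and let $\eps>0$. Then Max has a subgame $\eps$-optimal SC+RC strategy for the objective $f=\liminf\varphi(\bar r_n)$.
\end{theorem}
\begin{proof}
By uniform approximation on $K$ and rescaling, we may assume that $\varphi$ is Lipschitz on $K$ with values in $[0,1]$. Let $h=\val_f$. Since $f$ is shift invariant, $\Phi_0h\le h$. Put $\delta=\eps/4$, and use the counter monitor for
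\[
g(s,a)=\bigl(h(s)-2\delta-\varphi(a)\bigr)^+ .
\]
By \eqref{eq:shift} and Lemmas~\ref{lem:cost} and~\ref{lem:monitor}, some SC+RC strategy is $\delta$-optimal for $f_0$ from every configuration. It therefore suffices to prove
\[
f\ge f_0-2\delta\qquad\text{and}\qquad\val_{f_0}\ge h-\delta .
\]

The first inequality is trivial on runs of infinite cost. Consider a run of finite cost. As $S$ is finite, $h(s_n)\ge h_\infty$ for all large $n$. So Lemma~\ref{lem:slow} applies to $y_n=(h_\infty-2\delta-\varphi(\bar r_n))^+$, and gives $f\ge h_\infty-2\delta$.

For the second, let Max play a subgame $\delta$-optimal strategy for $f$, which exists by Theorem~\ref{thm:subgame}. Fix $\pi$. Then $\E[f\mid\F_n]\ge h(s_n)-\delta$, and martingale convergence gives $f\ge\limsup h(s_n)-\delta$ almost surely. Hence $g(s_n,\bar r_n)=0$ for all large $n$, and $f_0=h_\infty$ almost surely.

It remains to show $\E h_\infty\ge h(s_0)-\delta$. Let $\zeta>0$. Since $h_\infty$ takes finitely many values, there are $n$ and an $\F_n$-measurable variable $V$ with $\Prob(V\ne h_\infty)\le\zeta$. Let $\tau$ be the first time $k\ge n$ with $h(s_k)=V$. On $\{V=h_\infty\}$ we have $\tau<\infty$ and $h(s_\tau)=h_\infty$. Let Min follow $\pi$ until $\tau$ and then play $\zeta$-optimally against $f$. This holds Max to at most $\E h_\infty+2\zeta$, where the expectation is taken under $\pi$. His strategy guarantees $h(s_0)-\delta$. Let $\zeta\to0$.
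\end{proof}

\section{Conclusion and Outlook}

In a finite stochastic game, the limiting mean payoff can be played $\eps$-optimally from the current state, the time and the accumulated reward. This holds both for its expectation and for threshold probabilities. So the form of the Blackwell--Ferguson strategy is not special to the Big Match. The memory that Mayr and Munday found sufficient for $\eps$-optimal play in finitely branching MDPs remains sufficient against an adversary in a finite game, once actions may be randomized and with integer rewards in the case of total payoff. A guarantee on all long horizons costs one more bit.

Several questions remain open. Our proof for total payoff uses integer rewards, and we do not know whether a reward counter suffices for arbitrary real rewards. We do not know whether Theorem~\ref{thm:convex} holds for non-convex closed sets, or Theorem~\ref{thm:nonlinear} for $\limsup\varphi(\bar r_n)$. Finally, we have treated only $\eps$-optimal strategies. Exactly optimal strategies, in the games and states where they exist, may need more memory.

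\end{document}
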